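# A Short Proof of Finite Termination for Robust Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georghiou, Tsoukalas and Wiesemann showed that robust dual dynamic programming (RDDP) solves multi-stage robust linear programs exactly in finitely many iterations. Their theorem concerns bounded problems with relatively complete recourse whose technology matrices and right-hand sides depend affinely on parameters from stage-wise polytopes. The subproblem solvers must return vertices and break ties reproducibly. We give a shorter proof under the same hypotheses. Every non-final iteration permanently closes the gap between the bounds at a new decision, which one can see from two consecutive stages. A count of tight constraints then shows that only finitely many decisions are visited. The proof never counts upper bound functions, involves no conjugates, and admits arbitrary supporting hyperplanes as cuts. An example shows that reproducible tie-breaking, which the original proof uses implicitly, cannot be dropped.

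*Key words:* robust optimization, multi-stage problems, dual dynamic programming, finite termination

## 1. Introduction

This paper concerns the exact solution of multi-stage robust linear programs

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\max_{\xi\in\Xi}\ \sum_{t=1}^T q_t^\top x_t(\xi^t)\\[2mm]
\text{subject to} & \mathbf T_t(\xi_t)\,x_{t-1}(\xi^{t-1})+\mathbf W_t\,x_t(\xi^t)\ \ge\ h_t(\xi_t)\qquad \forall \xi\in\Xi,\ \forall t=1,\dots,T.
\end{array}\tag{1}
$$

Here $T\ge2$, stage $t$ has $m_t$ constraints, and the decision $x_t\in\mathbb R^{n_t}$ may depend on the history $\xi^t=(\xi_1,\dots,\xi_t)$. The parameter $\xi_1$ is known, and $x_0=0$.

Nested decomposition (Birge 1985) and stochastic dual dynamic programming (Pereira and Pinto 1991) approximate the future costs of a multi-stage problem from below by cuts. Their finite convergence on linear problems rests on the fact that only finitely many cuts can arise, see Philpott and Guan (2008) and, for deterministic problems, Guigues (2017). The *robust dual dynamic programming* (RDDP) scheme of Georghiou et al. (2019) also maintains upper bounds, which select the parameter realizations and certify optimality. Baucke et al. (2017) use upper bounds in a related way for stochastic programs.

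The main theorem of Georghiou et al. (2019, Theorem 2 with Corollary 1) states that RDDP stops after finitely many iterations with an optimal solution. Its proof, the only one we know of, takes four inductions over the stages. They show that there are finitely many lower bounds, finitely many visited decisions and finitely many upper bounds, and that every non-final iteration changes some bound.

A different measure of progress comes from complexity theory. Lan (2022) and Zhang and Sun (2020, 2022) count *saturated* points, at which the approximation error is already small. Their analyses yield approximate solutions for continuous state spaces. We show that exact saturation suits RDDP, and that it makes two of the four inductions unnecessary.

Our contributions are the following.

1. We reprove the theorem under its original hypotheses, which are listed as (A1)–(A4) and (C0)–(C2) below. The proof consists of the usual bounding property and two short lemmas.
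2. We allow any supporting hyperplane as a cut, whereas the original argument needs basic dual solutions.
3. We show that the theorem fails without the tie-breaking condition (C0), which the original proof uses but does not list.

Section 2 states the assumptions, Section 3 contains the scheme and the proof, Section 4 compares the proof with earlier ones, and Section 5 concludes. The e-companion removes the assumption of relatively complete recourse, provided that the constraints of each stage define bounded sets. We do not revisit the separate, asymptotic result of Georghiou et al. (2019) for uncertain objectives and recourse matrices.

**Notation.** We write $\operatorname{env}f$ for the largest convex minorant of $f$, and $\delta_x$ for the function that is $0$ at $x$ and $+\infty$ elsewhere. A constraint is *tight* at a point if it holds there with equality. A minimum over the empty set is $+\infty$.

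## 2. Problem Formulation

### 2.1. Assumptions

As in Georghiou et al. (2019), we suppose that the first-stage constraints are feasible and that the following hold.

**(A1) Boundedness.** The decisions of all feasible policies are uniformly bounded.

**(A2) Relatively Complete Recourse.** Every policy that is feasible up to some stage extends to a feasible policy for all stages.

**(A3) Uncertainty Set.** We have $\Xi=\Xi_1\times\dots\times\Xi_T$ for nonempty polytopes $\Xi_t$, and $\Xi_1$ is a singleton.

**(A4) Uncertain Parameters.** The data $q_t$ and $\mathbf W_t$ are constant, and $\mathbf T_t$ and $h_t$ are affine in $\xi_t$.

For $\xi\in\Xi_t$, let
$$P_t(x,\xi)=\{y\in\mathbb R^{n_t}:\mathbf T_t(\xi)\,x+\mathbf W_t\,y\ge h_t(\xi)\}.$$
If $x_1,\dots,x_{t-1}$ satisfy the constraints along some history, then $P_t(x_{t-1},\xi)$ is a nonempty polytope. Indeed, by (A2) this set is nonempty and each of its points occurs in a feasible policy, so (A1) bounds it.

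### 2.2. Nested Problem Formulation

The worst-case cost to-go functions are $\mathcal Q_{T+1}\equiv0$ and
$$
\mathcal Q_t(x)=\max_{\xi\in\Xi_t}\ \min_{y\in P_t(x,\xi)}\ q_t^\top y+\mathcal Q_{t+1}(y),\qquad t=T,\dots,2. \tag{2}
$$
They are convex, because partial minimization and pointwise maxima preserve convexity.

For a feasible first-stage decision $x_1$, the least worst-case cost of a policy that starts with $x_1$ is $q_1^\top x_1+\mathcal Q_2(x_1)$. This is the usual dynamic programming principle: choosing maximizers in (2) at every stage forces at least this cost, and choosing minimizers guarantees at most this cost. Solving (1) thus means minimizing $q_1^\top x_1+\mathcal Q_2(x_1)$ over $P_1(x_0,\xi_1)$.

## 3. Robust Dual Dynamic Programming

The scheme maintains lower and upper approximations $L_t$ and $U_t$ of $\mathcal Q_t$. Their current versions define the *upper* and *lower bound problems*
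$$
\overline Q_t(x)=\max_{\xi\in\Xi_t}\ \min_{y\in P_t(x,\xi)}q_t^\top y+U_{t+1}(y),
\qquad
\underline Q_t(x;\xi)=\min_{y\in P_t(x,\xi)}q_t^\top y+L_{t+1}(y).
$$
Once $L_{t+1}$ is a maximum of affine functions, called its *cuts*, the lower bound problem is the linear program
$$
\begin{array}{ll}
\text{minimize} & q_t^\top y+\theta\\
\text{subject to} & \mathbf T_t(\xi)\,x+\mathbf W_t\,y\ge h_t(\xi)\\
& \theta\ge \ell(y)\quad\text{for every cut $\ell$ of } L_{t+1}.
\end{array}\tag{3}
$$
We regard the zero function as the only cut of $L_{T+1}$.

### 3.1. The RDDP Scheme

1. **Initialization:** Set $L_t\equiv-\infty$ and $U_t\equiv+\infty$ for $t=2,\dots,T$, and set $L_{T+1}\equiv U_{T+1}\equiv0$.

2. **Stage-1 Problem:** Let $x_1$ solve $\underline Q_1(x_0;\xi_1)$. If $L_2(x_1)=U_2(x_1)$, stop and return $x_1$.

3. **Forward Pass:** For $t=2,\dots,T-1$, let $\xi_t^{\rm fw}$ solve $\overline Q_t(x_{t-1})$, and let $x_t$ solve $\underline Q_t(x_{t-1};\xi_t^{\rm fw})$.

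4. **Backward Pass:** For $t=T,\dots,2$, let $\xi_t^{\rm bw}$ solve $\overline Q_t(x_{t-1})$, and update as follows.
   - If $\overline Q_t(x_{t-1})<U_t(x_{t-1})$, replace $U_t$ with $\operatorname{env}\min\{U_t,\ \overline Q_t(x_{t-1})+\delta_{x_{t-1}}\}$.
   - If $\underline Q_t(x_{t-1};\xi_t^{\rm bw})>L_t(x_{t-1})$, replace $L_t$ with $\max\{L_t,\ell\}$. Here $\ell$ is an affine minorant of $\underline Q_t(\,\cdot\,;\xi_t^{\rm bw})$ that agrees with it at $x_{t-1}$.

   Then return to Step 2.

Georghiou et al. (2019) obtain the cut $\ell$ from an optimal dual solution. We permit any cut with the stated property.

In the first iteration, Steps 2 and 3 may return any feasible decisions, since the objectives are $-\infty$. The first backward pass gives every $L_t$ a cut. All lower bound problems from that pass onwards are therefore solvable linear programs of the form (3).

### 3.2. Finite Convergence Guarantee

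The subproblem solvers are subject to three conditions.

**(C0)** Solving the same upper bound problem twice yields the same maximizer.

**(C1)** The maximizers returned for the upper bound problems are extreme points of $\Xi_t$.

**(C2)** The solutions $(y,\theta)$ returned for (3) are vertices of its feasible region.

Conditions (C1) and (C2) are those of Georghiou et al. (2019). They use (C0) in the proof of their Theorem 2, where they infer $\xi_t^{\rm fw}=\xi_t^{\rm bw}$ from the fact that $U_{t+1}$ has not changed. Remark 1 shows that (C0) cannot be omitted.

**Proposition 1 (Bounding Property).** *At all times and for $t=2,\dots,T$, we have $L_t\le\mathcal Q_t\le U_t$ and*
$$
\underline Q_t(x;\xi)\le\mathcal Q_t(x)\le\overline Q_t(x)\qquad\forall x,\ \forall\xi\in\Xi_t. \tag{4}
$$

*Proof.* By (2), the inequalities $L_{t+1}\le\mathcal Q_{t+1}\le U_{t+1}$ imply (4). They hold after Step 1, so it suffices to check that each update preserves them. By (4), a new cut lies below $\mathcal Q_t$. Also by (4), $\mathcal Q_t$ lies below $\min\{U_t,\overline Q_t(x_{t-1})+\delta_{x_{t-1}}\}$. Being convex, it lies below the envelope of this function as well. □

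**Corollary 1 (Correctness).** *If the scheme stops, then $x_1$ is an optimal first-stage decision, and the optimal value of (1) is $q_1^\top x_1+L_2(x_1)$.*

*Proof.* At termination $L_2(x_1)=\mathcal Q_2(x_1)$. Hence every $y\in P_1(x_0,\xi_1)$ satisfies
$$q_1^\top x_1+\mathcal Q_2(x_1)=q_1^\top x_1+L_2(x_1)\le q_1^\top y+L_2(y)\le q_1^\top y+\mathcal Q_2(y).\qquad\square$$

Call a stage-$t$ decision $x$ *saturated* if $L_{t+1}(x)=U_{t+1}(x)$. The common value is then $\mathcal Q_{t+1}(x)$. Lower bounds only increase and upper bounds only decrease, so by Proposition 1 a saturated decision remains saturated.

**Lemma 1 (Progress).** *Every iteration that does not stop in Step 2 saturates one of its decisions $x_1,\dots,x_{T-1}$ that was not saturated before.*

*Proof.* Extend the forward pass by setting $\xi_T^{\rm fw}=\xi_T^{\rm bw}$ and letting $x_T$ solve $\underline Q_T(x_{T-1};\xi^{\rm fw}_T)$. Before the backward pass, $x_1$ is not saturated and $x_T$ is. Hence there is a stage $t$ such that $x_{t-1}$ is not saturated and $x_t$ is.

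The backward pass changes neither $L_{t+1}$ nor $U_{t+1}$. This is trivial for $t=T$. For $t<T$, both bounds equal $\mathcal Q_{t+1}$ at $x_t$, so by (4) both update tests fail. The two passes therefore face the same subproblems in stage $t$, and (C0) gives $\xi_t^{\rm bw}=\xi_t^{\rm fw}$. After the backward pass we thus have
$$
U_t(x_{t-1})\ \le\ \overline Q_t(x_{t-1})\ \le\ q_t^\top x_t+U_{t+1}(x_t)\ =\ q_t^\top x_t+L_{t+1}(x_t)\ =\ \underline Q_t(x_{t-1};\xi_t^{\rm bw})\ \le\ L_t(x_{t-1}).
$$
The outer inequalities are enforced by Step 4. The second inequality holds because $\xi_t^{\rm fw}$ attains the maximum in $\overline Q_t(x_{t-1})$ and $x_t\in P_t(x_{t-1},\xi_t^{\rm fw})$. The two equalities state that $x_t$ is saturated and that it solves the lower bound problem. By Proposition 1, $x_{t-1}$ is now saturated. □

**Lemma 2 (Finitely Many Decisions).** *A run of the scheme visits only finitely many distinct decisions.*

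*Proof.* Whenever (3) is solved, *label* the solve by $\xi$ and the set of constraints that are tight at the solution. Let $c_t$ be the number of cuts that $L_t$ receives during the entire run, so that $c_{T+1}=1$. By (C1), at most $|\operatorname{ext}\Xi_t|\cdot2^{m_t+c_{t+1}}$ labels occur in stage $t$.

*(i) Each label produces at most one cut.* Suppose that a solve at $x'$, with solution $(y',\theta')$, produces the cut $\ell$ of $L_t$. Suppose that a later solve at $x''$, with solution $(y'',\theta'')$, has the same label. Write $z'=(x',y',\theta')$ and $z''=(x'',y'',\theta'')$.

By the definition of a cut, the affine function
$$s(x,y,\theta)=q_t^\top y+\theta-\ell(x)$$
vanishes at $z'$ and is nonnegative at all triples that satisfy the constraints of the earlier program. For small $\varepsilon>0$, the point $z'+\varepsilon(z'-z'')$ is such a triple: the constraints that are tight at $z'$ remain tight, and the others have slack at $z'$. The value of $s$ at this point is $-\varepsilon s(z'')$. Hence $s(z'')\le0$, that is,
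$$\underline Q_t(x'';\xi)=q_t^\top y''+\theta''\le\ell(x'')\le L_t(x''),$$
and the later solve adds no cut.

It follows that $c_t\le|\operatorname{ext}\Xi_t|\cdot2^{m_t+c_{t+1}}$ for $t=T,\dots,2$. Thus every $c_t$ is finite, and only finitely many labels occur.

*(ii) The labels determine the decisions.* A vertex is the unique solution of its tight constraints. By (C2), in every iteration after the first, $x_t$ is therefore determined by $x_{t-1}$ and the label of the solve that produced $x_t$. Since $x_0$ is fixed, the trajectory $(x_1,\dots,x_{T-1})$ is determined by $T-1$ labels, and it takes finitely many values. □

**Theorem 1 (Finite Termination).** *Under (A1)–(A4) and (C0)–(C2), the RDDP scheme stops after finitely many iterations. It returns an optimal first-stage decision and the optimal value of problem (1).*

*Proof.* By Lemma 1, each non-final iteration saturates a new visited decision. By Lemma 2, there are finitely many of these. Corollary 1 gives optimality. □

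**Remark 1 (Ties).** The theorem is false without (C0). Let $T=3$ and $(q_1,q_2,q_3)=(0,0,1)$, with scalar decisions constrained by
$$x_1=0,\qquad x_2=\xi_{2,1},\qquad |x_2|\le x_3\le2.$$
Let $\Xi_2$ be the triangle with vertices $a=(-1,0)$, $b=(1,0)$ and $c=(0,1)$, and let $\Xi_3$ be a singleton.

In the first iteration, take $\xi_2^{\rm fw}=a$ and $\xi_2^{\rm bw}=b$. In the second, take $\xi_2^{\rm fw}=b$. These choices are maximizers, since each has the value $+\infty$. After the second update of stage 3, we have $L_3(x)=|x|$, and $U_3\equiv1$ on $[-1,1]$. Every point of $\Xi_2$ now solves $\overline Q_2(0)$.

From here on, let each backward pass choose $c$ and each forward pass choose $b$. Then $L_2(0)=0$ and $U_2(0)=1$ forever, although (A1)–(A4), (C1) and (C2) hold.

## 4. Comparison with Earlier Proofs

### 4.1. The Original Proof

The table sets the two arguments side by side.

| Step | Georghiou et al. (2019) | This paper |
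|---|---|---|
| Valid bounds | Proposition 2 | Proposition 1, by the same argument |
| Finitely many cuts | Lemma 1: backward induction over dual programs with conjugate functions | Lemma 2(i): backward recursion for the number of labels |
| Finitely many decisions | Lemma 2, first half: forward induction | Lemma 2(ii): the same labels, read forwards |
| Finitely many upper bounds | Lemma 2, second half: backward induction | Not needed |
| Progress | Theorem 2: backward induction along the whole trajectory | Lemma 1: two consecutive stages, no induction |

The saving comes from the measure of progress. The original proof shows that *some bound changes* in each iteration. A bound can change repeatedly at the same point, so that proof must show that both families of bounds eventually stop changing. A decision, by contrast, becomes saturated only once. We therefore need no information about the shape of the upper bounds or the number of their updates.

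The backward recursion in Lemma 2 follows the pattern of Philpott and Guan (2008, Lemma 1), and the forward count appears in Guigues (2017) and Georghiou et al. (2019). Our version uses one set of primal labels for both counts. Part (i) is an instance of the textbook fact that a supporting hyperplane which meets the relative interior of a face contains that face (Rockafellar 1970, §18).

### 4.2. Saturation Arguments

The term *saturated* is due to Lan (2022), whose Proposition 2 passes approximate saturation from one stage to the preceding one. Zhang and Sun (2022) independently count points with a small gap, and they also treat finite state spaces. Lemma 1 is an exact version of this idea.

The closest analysis of a robust problem is that of Zhang and Sun (2020). Their subproblem oracle returns a cut, an upper estimate and a next state in a single call, and the gap at that state must dominate the gap between the cut and the estimate. RDDP does not have this form, because its next state comes from $\xi_t^{\rm fw}$ and its cut from a possibly different $\xi_t^{\rm bw}$. The observation behind Lemma 1 is that exact saturation removes this mismatch. A saturated $x_t$ blocks the update of $U_{t+1}$, which forces the two realizations to agree at the one stage where we need them to.

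## 5. Conclusions

Finite termination of RDDP follows from two independent facts: each non-final iteration saturates a new decision, and only finitely many decisions are visited. The first uses valid bounds and reproducible tie-breaking, but no polyhedral structure. The second uses polyhedrality and vertex solutions, but nothing about the upper bounds. The iteration bound implicit in Lemma 2 is a tower of exponentials, and we make no claim about efficiency.

## References

Baucke, R., A. Downward, G. Zakeri. 2017. A deterministic algorithm for solving multistage stochastic programming problems. Available on Optimization Online.

Birge, J. R. 1985. Decomposition and partitioning methods for multistage stochastic linear programs. *Operations Research* **33**(5) 989–1007.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2019. Robust dual dynamic programming. *Operations Research* **67**(3) 813–830. Statement numbers refer to the preprint version.

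Guigues, V. 2017. Dual dynamic programming with cut selection: Convergence proof and numerical experiments. *European Journal of Operational Research* **258**(1) 47–57.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Mathematical Programming* **191** 717–754. Statement numbers refer to arXiv:1912.07702.

Pereira, M. V. F., L. M. V. G. Pinto. 1991. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming* **52** 359–375.

Philpott, A. B., Z. Guan. 2008. On the convergence of stochastic dual dynamic programming and related methods. *Operations Research Letters* **36**(4) 450–455.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Zhang, S., X. A. Sun. 2020. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759.

Zhang, S., X. A. Sun. 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* **196** 935–985.

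# Electronic Companion

## EC.1. Problems without Relatively Complete Recourse

Georghiou et al. (2019, Theorem EC.1) dispense with (A2) by adding feasibility cuts. Our two lemmas also apply to that scheme, with two provisos.

First, we require every set $P_t(x,\xi)$ to be bounded, so that the feasible programs (3) have solutions. Without (A2) this is stronger than (A1), but it can be arranged by including the bounds from (A1) among the constraints. Second, we run the feasibility test in stage $T$ as well, as their Lemma EC.1 presupposes.

The revised scheme maintains polyhedra $X_t$, initially $\mathbb R^{n_t}$, and adds the constraint $y\in X_t$ to the lower bound problems. Let
$$
F_t(x;\xi)=\min\Big\{\textstyle\sum_i v_i\ :\ \mathbf T_t(\xi)\,x+\mathbf W_t\,y+v\ge h_t(\xi),\ y\in X_t,\ v\ge0\Big\}.
$$
The forward pass now runs through $t=2,\dots,T$. In stage $t$, it first finds an extreme point $\xi$ of $\Xi_t$ that maximizes $F_t(x_{t-1};\cdot)$.

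- If the maximum is zero, the pass proceeds as before.
- Otherwise, it takes an affine minorant $\ell$ of $F_t(\cdot\,;\xi)$ that agrees with it at $x_{t-1}$, adds the *feasibility cut* $\ell\le0$ to $X_{t-1}$, and returns to stage $t-1$ (to Step 2 if $t=2$).

The scheme reports infeasibility if some $X_t$ becomes empty or the stage-1 problem is infeasible.

**Theorem EC.1 (Finite Termination).** *Assume (A3), (A4) and (C0)–(C2), and let all sets $P_t(x,\xi)$ be bounded. Then the revised scheme stops in finite time. It either returns an optimal first-stage decision and the optimal value of (1), or it correctly reports infeasibility.*

*Proof.* Each $X_t$ always contains $\{y:\mathcal Q_{t+1}(y)<\infty\}$. This is true initially. It is preserved by a feasibility cut for $X_{t-1}$, since $\mathcal Q_t(x)<\infty$ implies $\ell(x)\le F_t(x;\xi)=0$. The new constraints thus exclude only decisions of infinite cost. Hence Proposition 1 and Corollary 1 remain valid, and reports of infeasibility are correct.

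Label the linear programs $F_t$ by $\xi$ and their tight constraints. Suppose that a test at $x''$ repeats the label of an earlier test that produced $\ell$. The argument of Lemma 2(i), with objective $\sum_i v_i$, gives $F_t(x'';\xi)\le\ell(x'')$. Moreover $\ell(x'')\le0$, because $x_{t-1}$ is recomputed after every change of $X_{t-1}$. So each label produces at most one feasibility cut, and $X_{t-1}$ receives finitely many cuts if $X_t$ does. Since $X_T$ receives none, their total number is finite. In particular, the scheme returns to an earlier stage only finitely often.

Every change of $x_{t-1}$ or $X_t$ is followed by a new test in stage $t$ before the next backward pass. All lower bound problems in a backward pass are therefore feasible. Lemma 1 now applies unchanged to the decisions with which the forward pass ends. Lemma 2 applies with the finitely many feasibility cuts counted among the constraints of (3). Termination follows as in Theorem 1. □
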